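# A Short Proof of Numerical Stability for CholeskyQR with Randomization and Pivoting (CQRRPT)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main stability theorem for CQRRPT, the algorithm of Melnichenko, Balabanov, Murray, Demmel, Mahoney, and Luszczek for column-pivoted QR decomposition of tall matrices. The theorem says that the computed preconditioned matrix is well-conditioned and accurately reconstructs the input, even when the input is rank-deficient. The proof applies a well-conditioned inverse of the sketching operator to the computed factorization of the sketch. This removes the sketch from the problem, and both conclusions then follow from one identity. All of the stated constants are recovered, and no earlier stability result for a sketched algorithm is used.

## 1 Introduction

Let $M$ be a real $m\times n$ matrix with $m\ge n$. QR with column pivoting (QRCP) permutes the columns of $M$ and factors the result so that the triangular factor displays the numerical rank. When $m\gg n$, the CQRRPT algorithm [MBM+23] does this cheaply. It runs QRCP on a small sketch $SM$, keeps $k$ pivot columns of $M$, preconditions them with the sketch's triangular factor, and orthogonalizes them by CholeskyQR.

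The main theorem of [MBM+23] says that this procedure is numerically stable with no assumption on the conditioning of $M$. It appears there in a technical form (Theorem 16, Appendix B) and a simplified form (Theorem 10, Section 3). We reprove both.

### 1.1 Where is the difficulty?

The theorem's hypotheses concern the sketch, while its conclusions concern $M$. The original proof passes between the two one estimate at a time.

It first carries a condition number bound from the triangular factor to the computed sketch, then to the exact sketch, and then to the pivot columns of $M$. Next it invokes a separate stability theorem for the unpivoted algorithm [Bal22, Theorem 5.2], whose proof carries such bounds back again. Finally, it treats the discarded columns by another passage through the sketch. Seven error matrices appear, apart from those inside the cited theorem.

We make the passage once. There is a well-conditioned matrix $L$ with $LSM=M$, so a computed factorization $SM=QR+E$ gives
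$$M=(LQ)R+LE .$$
This is an accurate factorization of $M$ itself with a well-conditioned left factor. It remains only to see that the preconditioning step recomputes the leading columns of $LQ$.

### 1.2 Earlier analyses of randomized preconditioning

**Full-rank matrices.** Preconditioning by the triangular factor of a sketch goes back to Rokhlin and Tygert [RT08]. Its use in CholeskyQR was proposed in [BG22, FGL21]. Rounding errors in such preconditioners are studied in [Bal22, HSBY23, MNTW23, GI24, EMN24], and more recently in mixed-precision and matrix-free settings [GCI26, BMM26]. The results for these unpivoted methods assume full column rank, so they do not address discarded columns.

**Rank-deficient matrices.** The closest work is [MBM+23] and its precursor, the rank-revealing randomized CholeskyQR of [Bal22]. Both rely on the strong rank-revealing QR of Gu and Eisenstat [GE96]. The quality of pivots chosen from a sketch is studied further in [GX25]. We know of no later simplification of the stability proof.

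**Ideas we borrow.** From [MBM+23] we take the truncation rule, the resulting lower bound on the leading triangular block, and the use of the strong rank-revealing property to control discarded columns. Merging the sketching and QR errors into one matrix $E$ is standard; see [EMN24, Lemma 6.3].

The matrix $L$ repackages the familiar reciprocity between the singular values of the preconditioned matrix and those of $S$ on $\operatorname{range}(M)$ [RT08]. Our treatment of substitution is Wilkinson's running error analysis [Hig02, §§3.3, 4.2], applied to whole columns. A residual bound of the same order is stated in [Bal22]. The closing CholeskyQR step follows the pattern of [YNYF15].

### 1.3 Our contributions and outline

Section 2 recalls the algorithm and proves two short lemmas. Section 3 states the high-level result (Theorem 3), proves the main result (Theorem 4), and deduces the former from the latter.

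The proof of Theorem 4 uses only the floating-point model and elementary norm inequalities. Theorem 3 also uses textbook error bounds for deterministic matrix computations, which we state where needed. Appendix A explains two points in the formulation of the assumptions.

### 1.4 Definitions and notation

**Matrices.** We write $Y^*$ for the transpose of $Y$, $|Y|$ for its entrywise absolute value, $Y[:,j]$ for its $j$th column, and $\kappa(Y)$ for its spectral condition number. Singular values $\sigma_j(Y)$ are in decreasing order. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We assume $M\ne0$.

For a tall matrix $Y$, the first $k$ *columns* form $Y_k$. For the $n\times n$ triangular factor $R$ of the sketch, the first $k$ *rows* form $R_k$. We partition
$$R=\begin{bmatrix}A_\ell&B_\ell\\0&C_\ell\end{bmatrix},$$
where $A_\ell$ is $\ell\times\ell$. Thus $C_0=R$. Empty blocks have norm zero.

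**Embeddings.** A matrix $S$ is a *$\delta$-embedding* for a subspace $V$ if
$$(1-\delta)\|v\|^2\le\|Sv\|^2\le(1+\delta)\|v\|^2\qquad\text{for all }v\in V.$$

**Arithmetic.** We use the standard model, without underflow or overflow [Hig02, (2.4)–(2.5)]. With unit roundoff $u$, an operation whose exact result is $z$ returns a value $\hat z$ with $|\hat z-z|\le u\min(|z|,|\hat z|)$.

## 2 A closer look at the algorithm

### 2.1 The deterministic core

The line numbers below match those of [MBM+23, Algorithm 2]. The matrices we call $R$ and $X$ are called $R^{\rm sk}$ and $M^{\rm pre}$ there.

> 1. **Input:** $M\in\mathbb R^{m\times n}$ and $S\in\mathbb R^{d\times m}$, with $n\le d\le m$.
> 2. Form $M^{\rm sk}=SM$.
> 3. Run QRCP on $M^{\rm sk}$, obtaining $Q^{\rm sk}$, $R$, and a permutation.
> 4. Choose a truncation index $k\in\{1,\dots,n\}$.
> 5. Solve $XA_k=M_k$, where $M_k$ holds the first $k$ pivot columns.
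> 6. Form $G=X^*X$.
> 7. Compute the Cholesky factorization $G=U^*U$.
> 8. Solve $Q^{\rm out}U=X$.
> 9. Form $R^{\rm out}=UR_k$.

From now on these symbols denote computed quantities, and the columns of $M$ and $M^{\rm sk}$ are listed in pivoted order. Line 5 runs with unit roundoff $u$ and the other lines with unit roundoff $\tilde u$.

Line 5 is ordinary substitution. In terms of the columns $m_j$ of $M$ and $x_j$ of $X$, it evaluates
$$x_j=\Big(m_j-\sum_{i<j}A_k[i,j]\,x_i\Big)\Big/A_k[j,j],\qquad j=1,\dots,k. \tag{1}$$
The vectors in (1) may be added in any order. Appendix A.2 covers implementations whose order varies from row to row.

### 2.2 How to undo a sketch

**Lemma 1.** *If $S$ is a $\delta$-embedding for $\operatorname{range}(M)$ with $\delta\le1/2$, then there is an $m\times d$ matrix $L$ with $LSM=M$ whose singular values all lie in $[\sqrt{2/3},\sqrt2\,]$.*

*Proof.* The map $S$ is injective on $V=\operatorname{range}(M)$. On $SV$, let $L$ be its inverse. On $(SV)^\perp$, let $L$ be any linear isometry into $V^\perp$; one exists because $d\le m$. If $y=Sv+w$ with $v\in V$ and $w\perp SV$, then
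$$\|y\|^2=\|Sv\|^2+\|w\|^2\quad\text{and}\quad\|Ly\|^2=\|v\|^2+\|w\|^2 .$$
Hence $\frac12\|Ly\|^2\le\|y\|^2\le\frac32\|Ly\|^2$. ∎

The computed Q-factor need not have its range inside $SV$. This is why we make $L$ well-conditioned on all of $\mathbb R^d$.

### 2.3 How rounding affects substitution

**Lemma 2.** *If $A_k$ is nonsingular and $4k^2u\le1$, then the residual $F=M_k-XA_k$ satisfies*
$$\|F\|_{\rm F}\le 2ku\,\|X\|\,\|A_k\|_{\rm F}.$$

*Proof.* Fix $j$ and put $a=A_k[:,j]$. Formula (1) takes $2j-1$ operations on vectors: the $j-1$ products $-a_ix_i$, then $j-1$ additions, and one division. Multiplying through by $a_j$, we view the division as rounding the final sum to $a_jx_j$. Each operation commits an error of norm at most $u$ times the norm of its computed result. Let $\eta$ be the sum of the norms of these errors.

Every result is the exact sum of some of the terms $m_j,-a_1x_1,\dots,-a_{j-1}x_{j-1}$, plus the errors committed in forming it. The last result, $a_jx_j$, contains all terms and all errors. Therefore
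$$m_j=Xa-(\text{sum of all errors}),$$
and $\|F[:,j]\|\le\eta$.

Substituting this expression for $m_j$ puts every result in the form $\pm Xa'\pm(\text{sum of some errors})$, where $a'$ is $a$ with some entries set to zero. So every result has norm at most $\|X\|\|a\|+\eta$, and
$$\eta\le(2k-1)u\,\big(\|X\|\|a\|+\eta\big).$$
Since $2k(2k-1)u\le1$, this gives $\eta\le2ku\|X\|\|a\|$. Square and sum over $j$. ∎

## 3 Numerical stability

### 3.1 Assumptions

Throughout this section, $S$ is a $\delta$-embedding for $\operatorname{range}(M)$ with $\delta\le1/2$. The accuracy of Lines 2 and 3 is described by the following conditions, for all $j\le n$:
$$\|(SM-M^{\rm sk})[:,j]\|\le0.1u\,\|M[:,j]\|, \tag{2}$$
$$\|(M^{\rm sk}-Q^{\rm sk}R)[:,j]\|\le0.01u\,\|M^{\rm sk}[:,j]\|,\qquad\|(Q^{\rm sk})^*Q^{\rm sk}-I\|\le0.1u. \tag{3}$$
We call the pivots *strong at index $\ell$* if
$$\sigma_{\min}(A_\ell)\ge\frac{\sigma_\ell(M^{\rm sk})}{2\sqrt{n\ell}},\qquad\|C_{\ell-1}\|\le2\sqrt{n\ell}\,\sigma_\ell(M^{\rm sk}),\qquad\|A_\ell^{-1}B_\ell\|\le2\sqrt{n\ell}. \tag{4}$$

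These are the conditions of [MBM+23, Appendix B.2.1], slightly weakened. We have dropped factors $k^{-1/2}$ and $n^{-1/2}$ from the error tolerances and replaced two Frobenius norms by spectral norms.

### 3.2 A high-level result

The first statement is Theorem 10 of [MBM+23], with explicit polynomials. Condition (2) is carried over from the technical version of that theorem. Appendix A.1 shows that it cannot be omitted.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose that*
$$u\le\frac1{1000n^4}\quad\text{and}\quad\tilde u\le\frac{u}{c\,mnd},$$
*that (2) holds, and that Line 3 uses pivoted Householder or Givens QR, with pivots that are strong at every $\ell\le\operatorname{rank}(M^{\rm sk})$. Let $k$ be the largest such $\ell$ for which $\|C_{\ell-1}\|_{\rm F}\ge1000n^4u\|R\|$. Then the algorithm runs to completion, and*
$$\|M-XR_k\|_{\rm F}\le2010\,n^4u\,\|M\|_{\rm F},\qquad\kappa(X)\le1.8, \tag{5}$$
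$$\|M-Q^{\rm out}R^{\rm out}\|_{\rm F}\le2011\,n^4u\,\|M\|_{\rm F},\qquad\|(Q^{\rm out})^*Q^{\rm out}-I\|\le u. \tag{6}$$

The pivot hypothesis in [MBM+23] bounds all singular values of $A_\ell$ and $C_\ell$, while (4) retains only the extreme ones. For $\ell=1$, the middle inequality in (4) is automatic from (3), which we verify in Section 3.4.

### 3.3 Main result

The next statement is Theorem 16 of [MBM+23], with the same constants.

**Theorem 4.** *Suppose that $u\le0.001\,n^{-3/2}k^{-5/2}$, that (2) and (3) hold, and that the pivots are strong at index $k$. If*
$$1000\,n^{3/2}k^{5/2}u\le\frac{\|C_{k-1}\|_{\rm F}}{\|R\|}, \tag{7}$$
*then*
$$0.8\le\sigma_{\min}(X)\le\sigma_{\max}(X)\le1.44 \tag{8}$$
*and*
$$\frac{\|M-XR_k\|_{\rm F}}{\|M\|_{\rm F}}\le2\,\frac{\|C_k\|_{\rm F}}{\|R\|}+10nku. \tag{9}$$

*Proof.* Write $A=A_k$.

**What the assumptions give.** Let $v$, $s$, and $r$ be corresponding columns of $M$, $M^{\rm sk}$, and $R$. By (3), $\|s\|\le1.01\|r\|$. By (2) and the embedding property, $(2^{-1/2}-0.1u)\|v\|\le\|s\|$, so $\|v\|\le1.5\|r\|$. The orthonormal polar factor $Q$ of $Q^{\rm sk}$ satisfies $\|Q-Q^{\rm sk}\|\le0.1u$. Adding the three errors gives $\|Sv-Qr\|\le(0.15+0.0101+0.1)u\|r\|$. Thus
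$$SM=QR+E,\qquad\|E[:,j]\|\le\tfrac12u\,\|R[:,j]\|\quad\text{for all }j. \tag{10}$$
Also, (4) and (7) give
$$\sigma_{\min}(A)\ge\frac{\|C_{k-1}\|}{4nk}\ge\frac{\|C_{k-1}\|_{\rm F}}{4n^{3/2}k}\ge250\,k^{3/2}u\|R\|\ge250\,ku\|A\|_{\rm F}. \tag{11}$$
Since $R\neq0$, the matrix $A$ is nonsingular.

**The identity.** Take $L$ from Lemma 1 and set $W=LQ$. The singular values of $W$ and $W_k$ lie in $[\sqrt{2/3},\sqrt2\,]$. Multiplying (10) by $L$ gives
$$M=WR+LE. \tag{12}$$
The first $k$ columns read $M_k=W_kA+LE_k$. Comparing with $M_k=XA+F$, we obtain
$$D:=(X-W_k)A=LE_k-F. \tag{13}$$
Put $t=\|X-W_k\|$. Both $\|L\|$ and $\|X\|$ are at most $\sqrt2+t$, so (10) and Lemma 2 yield
$$\|D\|_{\rm F}\le2.5\,ku\,(\sqrt2+t)\,\|A\|_{\rm F}. \tag{14}$$

**Conditioning.** By (11) and (14),
$$t=\|DA^{-1}\|\le0.01(\sqrt2+t).$$
Hence $t\le\sqrt2/99<0.015$. The singular values of $X$ are within $t$ of those of $W_k$, so they lie in $[0.8,1.43]$. This proves (8).

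**Reconstruction.** By (12) and (13),
$$M-XR_k=W\begin{bmatrix}0&0\\0&C_k\end{bmatrix}+LE-D\,\big[\,I\ \ A^{-1}B_k\,\big].$$
The last factor has norm at most $2n$: it is the identity if $k=n$, and otherwise its squared norm is at most $1+4nk\le4n^2$. Using (10) and (14), with $\sqrt2+t\le1.43$, we get
$$\|M-XR_k\|_{\rm F}\le\sqrt2\,\|C_k\|_{\rm F}+(0.71+7.15nk)\,u\|R\|_{\rm F}\le\sqrt2\,\|C_k\|_{\rm F}+8nku\|R\|_{\rm F}.$$
Finally, (12) gives
$$\|M\|_{\rm F}\ge\big(\sqrt{2/3}-0.71u\big)\|R\|_{\rm F}\ge0.8\,\|R\|_{\rm F}. \tag{15}$$
Dividing, and using $\|R\|_{\rm F}\ge\|R\|$, proves (9). ∎

*Remark.* In [MBM+23], condition (3) is printed with the truncated factors $Q^{\rm sk}_k$ and $R_k$, although the proof there accounts for $C_k$ separately, as we do. The printed version is covered too. Complete $Q_k^{\rm sk}$ by orthonormal columns orthogonal to its range, keep (11), and replace $C_k$ by zero in the rest of the argument. This gives (8), and it gives (9) without the first term on the right.

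### 3.4 Proof of Theorem 3

All constants implied by $O(\cdot)$ are absolute, and we take $c$ sufficiently large.

For Householder or Givens QR there is an exactly orthonormal $Q$ with
$$\|(M^{\rm sk}-QR)[:,j]\|\le O(dn\tilde u)\,\|M^{\rm sk}[:,j]\|\quad\text{for all }j$$
[Hig02, Theorems 19.4 and 19.10]. The algorithm never uses $Q^{\rm sk}$, so we may take $Q^{\rm sk}=Q$, and (3) holds. The index $k$ exists because $M^{\rm sk}\ne0$ and $\ell=1$ passes the test. It satisfies (7), so Theorem 4 applies.

**The discarded block is small.** Since $1.44/0.8=1.8$, the bounds (5) follow once we know that
$$\|C_k\|_{\rm F}\le1000n^4u\|R\|.$$
This holds by maximality if $k<\operatorname{rank}(M^{\rm sk})$, and trivially if $k=n$.

In the remaining case, $k=\operatorname{rank}(M^{\rm sk})<n$. Then $\sigma_{k+1}(M^{\rm sk})=0$, so (3) gives $\sigma_{k+1}(R)\le\sqrt n\,u\|R\|$. We have
$$\begin{bmatrix}A_k&0\\0&C_k\end{bmatrix}=R\begin{bmatrix}I&-A_k^{-1}B_k\\0&I\end{bmatrix},$$
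and the last factor has norm at most $3n$. Comparing $(k+1)$st singular values gives
$$\min\{\sigma_{\min}(A_k),\|C_k\|\}\le3n^{3/2}u\|R\|.$$
By (4), $\|C_k\|\le\|C_{k-1}\|\le4n^2\sigma_{\min}(A_k)$. Hence $\|C_k\|_{\rm F}\le12n^4u\|R\|$, and (5) is proved.

**CholeskyQR on a well-conditioned matrix.** Put $\gamma_p=p\tilde u/(1-p\tilde u)$. Floating-point Cholesky succeeds on a positive definite $G$ when $20k^{3/2}\kappa(G)\tilde u\le1$ [Hig02, §10.1]. The standard bounds for Lines 6–9 are [Hig02, §3.5, Theorems 10.3 and 8.5]
$$
\begin{aligned}
|G-X^*X|&\le\gamma_m|X|^*|X|, & |U^*U-G|&\le\gamma_{k+1}|U|^*|U|,\\
|Q^{\rm out}U-X|&\le\gamma_k|Q^{\rm out}||U|, & |R^{\rm out}-UR_k|&\le\gamma_k|U||R_k|.
\end{aligned}
$$
Let $\epsilon=mk\tilde u\le u/c$. We apply these bounds in order, using (8) and the fact that $\|\,|Y|\,\|\le\sqrt k\,\|Y\|$ when $Y$ has $k$ columns.

1. We have $\|G-X^*X\|=O(\epsilon)$. So $G$ is positive definite with $\kappa(G)\le4$, and Cholesky succeeds.
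2. We have $\|U^*U-G\|\le O(\epsilon)\|U\|^2$. So $\|U\|=O(1)$, then $\|U^*U-X^*X\|=O(\epsilon)$ and $\|U^{-1}\|=O(1)$. The Gram matrix of $XU^{-1}$ is therefore within $O(\epsilon)$ of $I$.
3. We have $\|Q^{\rm out}-XU^{-1}\|\le O(\epsilon)\|Q^{\rm out}\|$. So $\|Q^{\rm out}\|=O(1)$, and both $\|(Q^{\rm out})^*Q^{\rm out}-I\|$ and $\|Q^{\rm out}U-X\|$ are $O(\epsilon)$.
4. We have $\|R^{\rm out}-UR_k\|_{\rm F}\le O(\epsilon)\|R\|_{\rm F}$. With the previous step and (15), this gives $\|Q^{\rm out}R^{\rm out}-XR_k\|_{\rm F}\le O(\epsilon)\|M\|_{\rm F}$.

For large $c$, each $O(\epsilon)$ is at most $u$. Thus (6) follows from (5). ∎

## 4 Conclusion

The stability of CQRRPT's preconditioner comes down to the identity $(X-W_k)A_k=LE_k-F$. Multiplying it by $A_k^{-1}$ bounds the condition number of $X$, and multiplying it by $A_k^{-1}R_k$ bounds the reconstruction error. The truncation rule controls the first multiplier and the strong rank-revealing property controls the second. No estimate of the condition number of $M_k$ or of its sketch is needed.

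## Appendix A. More on the assumptions

The proofs above do not depend on this appendix.

### A.1 Accuracy of the sketch

The embedding property places no bound on $S$ away from $\operatorname{range}(M)$, so it cannot guarantee an accurate sketch. Take $M=(1,1,1)^*$ and $S=(2,\tau,-\tau)$. Then $S$ is a $\frac13$-embedding for $\operatorname{range}(M)$. When $\tau$ is a sufficiently large power of two, left-to-right summation returns $M^{\rm sk}=0$, and no truncation index works. A condition such as (2) is therefore necessary in Theorem 3.

For any summation order, $|SM-M^{\rm sk}|\le\gamma_m|S||M|$, so (2) holds when $\tilde u\le u/(20m\|S\|_{\rm F})$. With pairwise summation, $\gamma_m$ improves to $\gamma_{1+\lceil\log_2m\rceil}$ [Hig02, §3.1]. In that case the normalization $\|S\|_{\rm F}=O(\sqrt m)$ of [MBM+23] makes (2) a consequence of the bound on $\tilde u$ in Theorem 3, with $c$ depending on the implied constant.

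### A.2 The entrywise bound for substitution

The assumptions of [MBM+23] record the errors of Line 5 through the usual bound
$$|F|\le1.1\,ku\,|X||A_k|, \tag{16}$$
which holds even if each row uses its own summation order. It implies
$$\|F\|_{\rm F}\le1.1\,k^{3/2}u\,\|X\|\,\|A_k\|_{\rm F}.$$
Our proofs use Line 5 only through Lemma 2. They therefore apply to any solver satisfying (16), after replacing $u$ by $\sqrt k\,u$ in Theorem 4 and by $\sqrt n\,u$ in Theorem 3. For Theorem 3 this changes only the polynomials.

The constants of Theorem 4 cannot be obtained from (16) alone, which is why Lemma 2 works from the arithmetic itself. Here is an example.

Let $p=2^{34}$, $k=2p$, $m=d=n=4p$, and $S=I$. Put $\varepsilon=2\cdot10^5p^{3/2}u$, with $u$ small enough that $p^2\varepsilon\le1$ and $u\le0.001n^{-3/2}k^{-5/2}$. Let $H$ be a $p\times p$ Hadamard matrix scaled to be orthogonal. Define
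$$A_k=\begin{bmatrix}I&H\\0&\varepsilon I\end{bmatrix},\qquad B_k=0,\qquad C_k=\operatorname{diag}\big(p^2\varepsilon I_{p-1},\;p\varepsilon,\;0_{p\times p}\big).$$
Then
$$\|R\|\le2,\qquad\sigma_{\min}(A_k)\ge\varepsilon/2,\qquad\sigma_k(R)=p\varepsilon,\qquad\|C_{k-1}\|=p^2\varepsilon,$$
and
$$\frac{\|C_{k-1}\|_{\rm F}}{\|R\|}\ge\frac{p^{5/2}\varepsilon}{4}=5\cdot10^4p^4u\ge1000\,n^{3/2}k^{5/2}u.$$
So conditions (2), (3), (4) at index $k$, and (7) all hold for $M=M^{\rm sk}=QR$, with any orthogonal $Q=Q^{\rm sk}$.

Let $z\in\mathbb R^k$ have $p$ zeros followed by $p$ entries equal to $p^{-1/2}$. Choose $Q$ so that its first $p$ columns and the vector $Q_kz$ are distinct columns of an orthogonal $n\times n$ Hadamard matrix. Set $X=Q_k(I-zz^*)$.

The residual $F=\varepsilon(Q_kz)z^*$ vanishes in its first $p$ columns. In the last $p$ columns its entries have modulus $\varepsilon/\sqrt{np}$, while those of $|X||A_k|$ are at least $\sqrt{p/n}$. Since $\varepsilon/p\le ku$, the bound (16) holds. Yet $Xz=0$, so (8) fails for this $X$.
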